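\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\G}{\mbox{\normalfont\scshape greedy}}
\newcommand{\OPT}{\mbox{\normalfont\scshape opt}}
\newcommand{\ADV}{\mbox{\normalfont\scshape adv}}
\newcommand{\BQED}{\hfill\rule{8pt}{8pt}}

\begin{document}

\begin{center}
{\Large\bf A Simple Analysis of Greedy Buffer Management\\[2pt]
for Multi-Queue QoS Switches with Class Segregation}\bigskip\\
Claude. Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract:}
We consider a switch with $m\ge 2$ packet values $0<v_1<\cdots<v_m$ and one queue of arbitrary capacity for each value. Itoh and Yoshimoto [arXiv:1304.3172, 2013] proved that the algorithm \G, which always sends a most valuable packet, is $(1+r)$-competitive, where $r=\max_{1\le i\le m-1}v_i/v_{i+1}$. We give a short, self-contained proof of this theorem. The packets that the optimum sends while \G\ sends something more valuable are worth at most $r$ times the benefit of \G. Its other packets are worth at most the benefit of \G, by one inequality for a full queue and one for an empty queue. An example that uses only two queues recovers their result that no smaller ratio holds for all choices of capacities.\medskip

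\noindent{\bf Key Words:} Online Algorithms, Competitive Analysis, Buffer Management, Class Segregation, Priority Queuing.

\section{Introduction}

A switch that supports Quality of Service (QoS) distinguishes classes of traffic, and the importance of a class is expressed by a value attached to its packets. When packets arrive faster than they can leave, buffers overflow and value is lost. The switch must choose what to send without knowing future traffic, so its policy is an {\it online algorithm}, and we judge it by its {\it competitive ratio\/} \cite{BE}. This paper concerns the most basic such policy, which gives strict priority to the more valuable classes.

\subsection{Multi-Queue Buffer Management}

There are $m\ge2$ values $0<v_1<\cdots<v_m$ and $m$ initially empty queues $Q_1,\ldots,Q_m$. A packet of value $v_j$, called a {\it $v_j$-packet}, can be stored only in $Q_j$, which has room for $B_j\ge1$ packets.

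An input $\sigma$ is a sequence of events. At an {\it arrive event}, one packet appears. The algorithm may accept it if its queue has room, and a packet that is not accepted is lost. At a {\it send event}, the algorithm may send one stored packet. A time slot consists of any number of arrive events followed by one send event. The number of packets is finite, and time continues until every accepted packet has been sent. The {\it benefit\/} of an algorithm is the total value that it sends.

The algorithm \G\ rejects a packet only if its queue is full. At each send event it sends a most valuable stored packet, if it has any.

\subsection{Main Results}

Let
\[
r=\max_{1\le i\le m-1}\frac{v_i}{v_{i+1}}.
\]
Itoh and Yoshimoto \cite[Theorems 3.1 and 4.1]{IY} proved that the competitive ratio of \G\ is $1+r$, in the following sense: the upper bound $1+r$ holds for all capacities $B_1,\ldots,B_m$, and suitable capacities bring the ratio arbitrarily close to it. We reprove both statements (Theorems \ref{thm-upper} and \ref{thm-lower}). Our contribution is the proof of the upper bound. It consists of one definition and one lemma with two symmetric cases, and it uses no earlier result.

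\subsection{Related Works}

The model is due to Al-Bawani and Souza \cite{ABS}. Kawahara, Kobayashi and Maeda \cite{KKM} studied it independently for equal capacities, and they call \G\ {\it priority queuing}. For other models of buffer management, see the survey \cite{Gold}. Table \ref{tab} lists the main bounds for \G. Its third row shows that the ratio for particular capacities can be below $1+r$.

\begin{table}[htb]
\caption{Competitive Ratio of \G\ (Class Segregation Model)}\label{tab}
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|c|}\hline
Upper Bound & Capacities & Tightness & Source\\ \hline
$2$ & arbitrary & --- & \cite{ABS}\\
$1+r$ & equal (arbitrary if $m=2$) & --- & \cite{ABS}\\
$2-\min_{2\le i\le m}\frac{v_i}{v_1+\cdots+v_i}$ & equal & exact & \cite{KKM}\\
$1+r$ & arbitrary & supremum over capacities & \cite{IY}\\ \hline
\end{tabular}
\end{center}
\end{table}

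The ingredients of our proof have precedents. Charging a packet of the optimum to the packet sent online at the same time is standard for packets with deadlines (see, e.g., \cite{Ketal}), and simultaneous transmissions are also compared in \cite{ABS,IY,KKM}. Cumulative counts of accepted and sent packets appear in \cite[Lemmas 3.1 and 3.3]{IY0}. There, one class of the optimum is compared with that class and all higher classes of \G, on the way to a weaker ratio. Finally, our Lemma \ref{lem} is a form of the folklore fact that a single queue with prescribed service times does best by accepting and sending whenever it can. What we add is the choice of packets to which this fact is applied, which separates the queues from each other.

\section{Preliminaries}

\subsection{Notations and Terminologies}

We write $[a,b]$ for $\{a,a+1,\ldots,b\}$. Given $\sigma$, let \OPT\ be an optimal offline schedule, and let $\OPT(\sigma)$ and $\G(\sigma)$ be the two benefits. We call \G\ {\it $c$-competitive\/} if $\OPT(\sigma)\le c\cdot\G(\sigma)$ for every $\sigma$. Let $A_j$ be the number of $v_j$-packets that \G\ accepts, so that $\G(\sigma)=\sum_{j=1}^m v_jA_j$.

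\subsection{Overview for GREEDY}

Three earlier arguments lead to the bound $1+r$. We recall them for comparison only.

The proof in \cite{IY} follows that of \cite[Theorem 2.2]{ABS}. With $A_j^*$ the number of $v_j$-packets accepted by \OPT, it establishes
\begin{equation}\label{eq-tail}
\sum_{j=i}^{m-1}(A_j^*-A_j)\le\sum_{j=i+1}^{m}A_j\qquad(i\in[1,m-1]).
\end{equation}
For each $i$, it cuts time into intervals and tracks the differences of queue lengths by an induction with ten cases. The theorem then follows from a weighted sum of these inequalities and an exchange argument showing $A_m^*=A_m$.

The second argument \cite[Lemma 3.3]{KKM} is written for equal capacities. It matches each packet accepted only by \OPT\ with a more valuable packet of \G. To do so, it first reduces to inputs on which \OPT\ rejects nothing, and then updates a matching of buffer cells by a case analysis on the relative queue lengths.

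The shortest is the proof of the bound $2$ in \cite[Theorem 2.1]{ABS}. After each send event, it removes and inserts packets so that the queues of \OPT\ agree with those of \G. Although this is not stated there for general $m$, the same calculation gives $1+r$ when each value has one queue. The argument relies on a reduction to {\it diligent\/} schedules, which accept and send whenever possible. It also asserts without proof that the changes never lower the benefit of \OPT. This step needs a further argument that repairs the remaining schedule, since an inserted packet can block a later arrival and a removed packet is missing when its turn comes.

The proof below leaves both $\sigma$ and \OPT\ untouched. It needs no diligence reduction, exchange argument, partition of time or evolving matching. All it uses about \OPT\ is that it is a feasible schedule.

\section{Upper Bounds}

\begin{thm}\label{thm-upper}
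For all $m\ge2$, all values $0<v_1<\cdots<v_m$ and all capacities $B_1,\ldots,B_m\ge1$, the algorithm \G\ is $(1+r)$-competitive, where $r=\max_{i\in[1,m-1]}v_i/v_{i+1}$.
\end{thm}

Fix $\sigma$ and the complete runs of \G\ and \OPT\ on it. Call a packet sent by \OPT\ {\it dominated\/} if \G\ sends a strictly more valuable packet at the same send event, and {\it undominated\/} otherwise. Since the runs are fixed, each such packet carries its label from the moment it arrives.

\begin{lemma}\label{lem}
For each $j\in[1,m]$, there are at most $A_j$ undominated $v_j$-packets.
\end{lemma}

\noindent{\bf Proof of Theorem \ref{thm-upper}:}
By Lemma \ref{lem}, the undominated packets have total value at most $\sum_j v_jA_j=\G(\sigma)$. A dominated packet sent while \G\ sends a $v_k$-packet has value at most $v_{k-1}\le rv_k$. Summing over the send events, the dominated packets have total value at most $r\cdot\G(\sigma)$. Hence $\OPT(\sigma)\le(1+r)\,\G(\sigma)$. \BQED

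\subsection{Proof of Lemma \ref{lem}}

At any moment, let $a$ and $s$ be the numbers of $v_j$-packets that \G\ has so far accepted and sent. Let $a^*$ and $s^*$ be the numbers of {\it undominated\/} $v_j$-packets that \OPT\ has so far accepted and sent. The queue $Q_j$ of \G\ holds $a-s$ packets. That of \OPT\ holds $a^*-s^*$ undominated packets, so $s^*\le a^*\le s^*+B_j$. We claim that at all times
\begin{equation}\label{eq-inv}
a^*\le a\qquad\mbox{and}\qquad s^*\le s.
\end{equation}
At the end of $\sigma$, the first inequality is the lemma.

All four counters start at $0$. An arrive event affects only $a$ and $a^*$, a send event affects only $s$ and $s^*$, and a counter changes only by rising by one. Suppose that (\ref{eq-inv}) fails, and consider the counters just after the first event at which it does. One inequality still holds. In the other, the starred counter has just risen and its partner has not.

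\begin{itemize}
\item[(a)] {\it $a^*$ has risen and $a$ has not.} Then \G\ has rejected a $v_j$-packet. So its queue $Q_j$ is full, and
\[
a^*\le s^*+B_j\le s+B_j=a.
\]
\item[(b)] {\it $s^*$ has risen and $s$ has not.} Then \G\ has not sent a $v_j$-packet at this event. Nor has it sent a more valuable one, because the packet of \OPT\ is undominated. So its queue $Q_j$ is empty, and
\[
s^*\le a^*\le a=s.
\]
\end{itemize}
In both cases (\ref{eq-inv}) holds after all, a contradiction. \BQED\medskip

\noindent{\bf Remark:} The proof bypasses (\ref{eq-tail}), the main lemma of \cite{IY}, but also yields it. By Lemma \ref{lem}, the left side of (\ref{eq-tail}) is at most the number of dominated packets of value at least $v_i$. Each of these is sent while \G\ sends a packet of value at least $v_{i+1}$.

\section{Lower Bounds}

The following example is the construction of \cite[Theorem 4.1]{IY}, cut down to the two queues that determine $r$.

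\begin{thm}\label{thm-lower}
For all $m\ge2$, all values $0<v_1<\cdots<v_m$ and every $\varepsilon>0$, there are capacities $B_1,\ldots,B_m$ and an input $\sigma$ with $\OPT(\sigma)/\G(\sigma)>1+r-\varepsilon$.
\end{thm}

\noindent{\bf Proof:}
Choose $\ell$ with $v_\ell=rv_{\ell+1}$ and an integer $n\ge2/\varepsilon$. Set $B_{\ell+1}=n$, and set all other capacities to $1$. In $\sigma$, $n$ packets of value $v_{\ell+1}$ arrive in slot $1$, and one $v_\ell$-packet arrives in each of the slots $1,\ldots,n$.

During these $n$ slots \G\ sends the $v_{\ell+1}$-packets. The first $v_\ell$-packet therefore stays in $Q_\ell$, and the others are rejected. Thus $\G(\sigma)=nv_{\ell+1}+v_\ell$. An offline algorithm \ADV\ can accept every packet, by sending each $v_\ell$-packet in its arrival slot and the $v_{\ell+1}$-packets afterwards. Since $0<r<1$, we obtain
\[
\frac{\OPT(\sigma)}{\G(\sigma)}\ge\frac{n(v_{\ell+1}+v_\ell)}{nv_{\ell+1}+v_\ell}
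=1+r-\frac{r(1+r)}{n+r}>1+r-\frac2n\ge1+r-\varepsilon,
\]
as required. \BQED

\end{document}
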